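# Limits of the Low-Rank Mechanism: Lower Bounds for Gaussian Combinations of Arbitrary Base Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Mechanism (LRM) answers a batch of linear queries under $\epsilon$-differential privacy by decomposing the workload matrix and adding Laplace noise between the two factors. Its advantage is usually attributed to the low rank of the workload. We determine how much an exact decomposition, of any size, can gain when the batch consists of $m$ independent Gaussian combinations of an *arbitrary* set of base queries on $n$ unit counts.

Once $m$ exceeds a constant multiple of $\eta^{-8}\sqrt{n\log n}$, with high probability no decomposition beats a strategy fixed before the batch was drawn by more than a factor $1+O(\eta)$. This holds although the batch has rank at most $m$, and it can fail when $m\ll\sqrt n$. For every $m\ge\max\{3,\ln n\}$ and every set of base queries, we also determine the optimal squared error within a factor $O(\log m)$, with high probability. The proofs turn decompositions that depend on the random batch into one decomposition of the base queries.

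## 1. Introduction

Differential privacy [6] protects individuals by perturbing the statistics that are published about them. When many linear queries arrive together, the total error depends heavily on where the noise is added. The matrix mechanism [9] adds it to a separate set of queries, called the *strategy*, and reconstructs the requested answers from these. The Low-Rank Mechanism of Yuan et al. [18] looks for a strategy $L$ for the workload matrix $W$ by solving

$$\text{minimize } \operatorname{tr}(B^TB)\quad\text{s.t.}\quad W=BL,\qquad \sum_i|L_{ij}|\le1\ \text{ for all } j. \tag{1}$$

Let $c(W)^2$ be the infimum of (1) when $L$ may have any number of rows. The least expected squared error of LRM is then $2c(W)^2/\epsilon^2$.

Yuan et al. report their largest gains on a family of workloads called *WRelated*. These have the form $W=CA$, where the rows of $A$ are *base queries* and $C$ is a standard Gaussian matrix with $m$ rows. Their experiments use a Gaussian $A$ with at most $m$ rows, and they trace the gains to the low rank of $W$. This paper studies the same generator for every base matrix $A$. Equivalently, the queries are independent centered Gaussian vectors with an arbitrary covariance. The case of interest is $m\ll\operatorname{rank}(A)$, where the batch has a much lower rank than the base queries.

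There is a simple competitor that ignores the batch. It solves (1) once for $A$ and combines the noisy base answers according to $C$. Averaged over $C$, its objective value is $m\,c(A)^2$. We ask how much better an optimizer can do after seeing $C$.

For example, let $A=I_n$. The competitor adds noise to each unit count, and its objective value is about $mn$. Adding noise to the $m$ answers directly gives $O(m^3)$ when $m\ge\ln n$. For $m=n^{1/4}$, seeing the batch therefore saves a factor of order $\sqrt n$. For $m=n^{2/3}$ this method saves nothing. Yet the batch still spans a vanishing fraction of the $n$ dimensions, so one might expect a cleverer decomposition to help. The possibilities are wider still when $A$ consists of ranges, marginals or other correlated queries, because the optimizer can exploit $A$ and $C$ together.

We prove the following results, in which $K$ denotes an absolute constant.

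- **Large batches (Theorem 2).** Let $0<\eta\le1/2$ and $m\ge K\eta^{-8}\sqrt{n\ln(2n)}$. For every $A$, with high probability,
$$c(CA)=(1\pm\eta)\sqrt m\;c(A).$$
So the competitor is nearly optimal. Put differently, the optimal LRM error of *every* workload is determined up to $1\pm O(\eta)$ by a random sketch of rank $O(\eta^{-8}\sqrt{n\log n})$.

- **General batches (Theorem 3).** Let $m\ge\max\{3,\ln n\}$. For every $A$, with high probability, a relaxation of (1) for $A$ determines $c(CA)^2$ within a factor $O(\log m)$. Up to this factor, it is optimal to use a fixed strategy for one part of $A$ and to add noise directly to the answers for the rest.

- **Tightness (Corollary 1).** Under the same condition on $m$, seeing the batch reduces the squared error by a factor $O(1+n\log m/m^2)$ at most, with high probability. For $A=I_n$ it reduces the error by a factor $\Omega(n/m^2)$.

The lower bounds cover all feasible solutions of (1), so neither a better solver nor a larger strategy can overcome them. They do not apply to private mechanisms of other kinds.

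The rest of the paper proceeds as follows. Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the transfer argument and derives the two main theorems. Section 5 gives examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

Section 2.1 covers known bounds for the matrix mechanism. Section 2.2 covers the geometric background and the sources of our technique.

### 2.1 Matrix Mechanism

Li et al. [9] introduce the matrix mechanism. Yuan et al. [18] formulate program (1), together with a relaxation that allows $BL$ to differ slightly from $W$. They compare its value with the lower bound of Hardt and Talwar [8], and their journal paper [19] extends the method to approximate differential privacy.

Li and Miklau [10] prove a singular value bound, which gives $c(W)^2\ge(\sum_i\lambda_i)^2/n$ for the singular values $\lambda_i$ of $W$. This bound is weak on low-rank batches, since it never exceeds $m\|W\|_F^2/n$. For $A=I_n$ it is $O(m^2)$, whereas the true value in the range of Theorem 2 is about $mn$.

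Recent lower bounds exploit the $\mathcal L_1$ constraint for the prefix workload $T_n$. Arkhipov and Kalinin [1] treat binary factors. Bhowmik and Hasan [3] prove $c(T_n)^2=\Theta(n\log^3 n)$ for arbitrary real factors, using the distances of the columns from low-dimensional subspaces. Lin, Mirrokni and Woodruff [11] give a nearly tight bound for the largest per-query error. Our results take a different form: they compare two optima for every $A$, without evaluating either one.

Nikolov [13] uses a random projection of the queries as a step inside a private mechanism. We ask instead whether such a projection preserves the value of (1). We know of no earlier result showing that it does with $o(n)$ rows for all workloads.

### 2.2 Random Polytopes and Conditioning

Program (1) asks for a symmetric polytope with short vertices that contains the columns of $W$. For independent random columns, which correspond to $A=I_n$, closely related covering problems are studied by Gluskin [7], Szarek [16] and Tikhomirov [17]. This is the closest geometric work, and our contribution is not this special case. Their arguments multiply small probabilities over independent columns. For a general $A$, the columns of $CA$ are dependent and may have very cheap covers.

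Our main tool adapts the conditioning, or "pinning", argument of Montanari [12], Barak, Raghavendra and Steurer [2], and Raghavendra and Tan [15]. We condition on signed indices sampled from columns of $L$, as in Maurey's empirical method [14]. The number of samples is controlled by a Frobenius norm, an idea suggested by the mistake bound of the multiclass perceptron [4].

## 3. Preliminaries

We write $\|M\|_F$ for the Frobenius norm, $\|M\|$ for the spectral norm, and $\operatorname{col}(M)$ for the largest Euclidean norm of a column of $M$. The matrix $[M_1;M_2]$ has $M_1$ stacked above $M_2$. The absolute constant $K$ may differ between statements.

### 3.1 Differential Privacy

A database is a vector $D\in\mathbb R^n$ of unit counts. Two databases are neighbors if their $\mathcal L_1$ distance is at most 1. A mechanism is $\epsilon$-differentially private if passing to a neighbor changes the probability of any output event by a factor of at most $e^\epsilon$.

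We call $L$ a *strategy* if each of its columns has absolute sum at most 1. Given $W=BL$ with a strategy $L$, LRM releases $B(LD+\zeta)$, where $\zeta$ has independent Laplace entries of scale $1/\epsilon$. This is $\epsilon$-differentially private, and its expected squared error is $2\|B\|_F^2/\epsilon^2$ [18, Lemma 1].

### 3.2 Workload Decomposition

**Definition 1 (Cost).** The cost $c(W)$ is the infimum of $\|B\|_F$ over all decompositions $W=BL$ in which $L$ is a strategy with finitely many rows.

**Definition 2 (Relaxed Cost).** For $t>0$, the relaxed cost is
$$\kappa_t(W)=\inf\big\{\|B\|_F+t\cdot\operatorname{col}(W-BL)\ :\ L\text{ is a strategy}\big\}.$$

Definition 2 is a penalized form of the relaxation in [18], with the residual measured column by column instead of in the Frobenius norm. We use it only for analysis, and all our mechanisms are unbiased. The next lemma collects elementary properties.

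**Lemma 1.** *Let $W$ and $W'$ be $m\times n$ matrices.*

*(a) $c(NW)\le\|N\|\,c(W)$ for every matrix $N$ with $m$ columns. Moreover, $c(W)\le\|W\|_F\le\sqrt n\operatorname{col}(W)$ and $c(W)\le m\operatorname{col}(W)$.*

*(b) $c(W+W')^{2/3}\le c(W)^{2/3}+c(W')^{2/3}$. In particular, $c(W+W')\le\sqrt2\,(c(W)+c(W'))$.*

*(c) $\kappa_t(W)\ge\min\{1,t/\sqrt n\}\,c(W)/\sqrt2$.*

### 3.3 Random Batches

A *standard Gaussian* matrix has independent $N(0,1)$ entries. We use the following facts about a standard Gaussian $m\times s$ matrix $C$. The first two are classical [5], and the third follows from the first.

- **(G1)** If $f$ is 1-Lipschitz in the Frobenius norm, each of the events $f(C)-\mathbb Ef>u$ and $f(C)-\mathbb Ef<-u$ has probability at most $e^{-u^2/2}$, for $u\ge0$.
- **(G2)** $\mathbb E\|C\|\le\sqrt m+\sqrt s$. If $s\le m$, the least singular value satisfies $\mathbb E\,\sigma_{\min}(C)\ge\sqrt m-\sqrt s$.
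- **(G3)** For fixed $M$ and $u\ge0$, $\Pr\big(\|CM\|_F>(\sqrt m+u)\|M\|_F\big)\le e^{-u^2/2}$.

A strategy $L$ chosen before $C$ can answer $CA$ almost surely only if its row space contains that of $A$. The best left factor is then $CAL^+$, where $L^+$ is the pseudoinverse. Its expected squared Frobenius norm is $m\|AL^+\|_F^2$, and the infimum over $L$ is $m\,c(A)^2$. This motivates the following definition.

**Definition 3 (Gain).** For $A\ne0$, the gain from seeing the batch is $\Gamma(C,A)=m\,c(A)^2/c(CA)^2$.

## 4. Decomposition Transfer

In this section we show that cheap decompositions of a random batch yield a cheap decomposition of its base queries. Let $G=C/\sqrt m$, and suppose that $GA=BL$, where $B$ and $L$ depend on $G$. Since $\mathbb E\,G^TG=I$, we have
$$A=\mathbb E[XL],\qquad X=G^TB.$$
An average of strategies is a strategy. If $X$ and $L$ were uncorrelated, $\mathbb E[X]\,\mathbb E[L]$ would therefore be a decomposition of $A$. The following lemma removes most of the correlation by revealing a limited amount of information.

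**Lemma 2.** *Let $X$ be a square-integrable random matrix with $T$ columns, and let $L$ be a random $T\times n$ strategy. After independent randomness is adjoined, there are random variables $Z$ and $Z'$, each taking at most $(2T+1)^T$ values, such that*
$$\mathbb E\Big[\operatorname{col}\big(\mathbb E[XL\mid Z]-\mathbb E[X\mid Z]\,\mathbb E[L\mid Z]\big)^2\Big]\le\frac1T\,\mathbb E\big\|\mathbb E[X\mid Z']\big\|_F^2 .$$

It matters that the right side involves only a conditional mean of $X$. The matrix $G^TB$ itself can be far larger than $B$.

Conditioning has a price, because the conditional mean of $G^TG$ is no longer the identity. The next lemma shows that distorting it in one direction takes on the order of $m$ bits. The lemma also lets us discard $h$ directions of $\mathbb R^m$, which we use to remove the largest singular values of $B$.

**Lemma 3.** *Let $G$ be $m\times s$ with independent $N(0,1/m)$ entries, and let $\mathcal E$ be an event of probability $p>0$. Let $\Pi$ be a random orthogonal projection of $\mathbb R^m$ of rank at least $m-h$. Both $\mathcal E$ and $\Pi$ may depend on $G$. Put*
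$$Q=\mathbb E[G^T\Pi G\mid\mathcal E],\qquad \theta=\frac2m\Big(1+\ln\frac2p\Big).$$

*(a) The eigenvalues of $Q$ that exceed 4 sum to at most $4\theta$.*

*(b) If $0<\delta<1$ and $h\le\delta^2m/4$, at most $(32\theta+8h)/\delta^2$ eigenvalues of $Q$ are below $(1-\delta)^2$.*

These lemmas explain the threshold. Conditioning on $T$ samples reduces each column of the residual to about $c(GA)/\sqrt T$. When $T\gg n$, adding noise to the unit counts handles this residual at negligible cost. The samples reveal $O(T\log T)$ bits, which spoil $O(T\log T/m)$ directions. We can repair a small multiple of $m$ directions, so it suffices that $m^2\gg n\log n$.

The following theorem makes the transfer precise. It allows a block $A_1$ of queries that are left unmixed, and this block may be empty.

**Theorem 1.** *Let $0<\delta\le1/2$, and let $h$ be an integer with $8\le h\le\delta^2m/4$. Fix matrices $A_1$ and $A_2$ with $n$ columns, and let $G$ have $m$ rows and independent $N(0,1/m)$ entries. Suppose that*
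$$\Pr\big(c([A_1;GA_2])<\varphi\big)\ge e^{-m}.$$
*Then there are a fixed orthogonal projection $P$ of rank at most $72h/\delta^2$ and a fixed strategy $L'$ such that*
$$[A_1;(I-P)A_2]=B'L'+E',\qquad\|B'\|_F\le\frac{\varphi}{1-\delta},\qquad\operatorname{col}(E')\le72\,\varphi\sqrt{\frac{\ln m}{hm}} .$$

None of these bounds depends on the dimensions or the condition number of the base queries.

### 4.1 Optimality Analysis

It remains to repair the directions in the range of $P$. We fix a nearly optimal decomposition $A=B_0L_0$ and let $A_1$ be the part of $A$ along the $k$ leading singular directions of $B_0$, where $h\ll k\ll m$. A Gaussian matrix is almost an isometry on these $k$ directions, so they can be treated as unmixed. Any $O(h/\delta^2)$ of the remaining directions carry only a small share of $\|B_0\|_F^2$. Hence $L_0$ can answer them with a small share of the privacy budget.

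**Theorem 2.** *Let $A$ be any $s\times n$ matrix, let $0<\eta\le1/2$, and let $C$ be a standard Gaussian $m\times s$ matrix with*
$$m\ge K\eta^{-8}\sqrt{n\ln(2n)}.$$
*With probability at least $1-4e^{-\eta^3m/K}$,*
$$(1-\eta)\sqrt m\;c(A)\le c(CA)\le(1+\eta)\sqrt m\;c(A).$$
*The upper bound is achieved by a strategy that does not depend on $C$.*

In particular, if $m^2/(n\log n)\to\infty$, the gain tends to 1 in probability for every sequence of nonzero base workloads.

### 4.2 Relaxation for Smaller Batches

For smaller $m$, seeing the batch can help in the following way. Write $A=BL+E$. Answer $CBL$ with the fixed strategy $L$, and answer the $m$ queries $CE$ by adding noise to them directly. By Lemma 1 and (G3), the cost is $O\big(\sqrt m\,(\|B\|_F+m\operatorname{col}(E))\big)$ when $m\ge\ln n$. The next theorem shows that no decomposition does much better.

**Theorem 3.** *Let $A$ be any $s\times n$ matrix, and let $C$ be a standard Gaussian $m\times s$ matrix with $m\ge\max\{3,\ln n\}$. With probability at least $1-Ke^{-m/K}$,*
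$$\frac1K\,\kappa_{m/\sqrt{\ln m}}(A)\le\frac{c(CA)}{\sqrt m}\le5\,\kappa_m(A).$$

By Definition 2, $\kappa_m(A)\le\sqrt{\ln m}\;\kappa_{m/\sqrt{\ln m}}(A)$. The optimal squared error on the batch thus equals $m\,\kappa_m(A)^2/\epsilon^2$ within a factor $O(\log m)$. The exact program for the batch behaves like the relaxed program for the base queries, with the batch size as the penalty weight.

## 5. Examples

This section varies the batch size, the base queries and the sensitivity norm in turn. Throughout, $C$ is standard Gaussian and $m\ge\max\{3,\ln n\}$.

### 5.1 Impact of the Batch Size

**Corollary 1.** *For every nonzero $A$, with probability at least $1-Ke^{-m/K}$,*
$$\Gamma(C,A)\le K\Big(1+\frac{n\ln m}{m^2}\Big).$$
*On the other hand, $\Gamma(C,I_n)\ge n/(9m^2)$ with probability at least $1-e^{-m}$.*

Up to a logarithmic factor, no structure in the base queries allows a larger gain than the identity does. The corollary also shows that, for fixed $\eta$, the threshold in Theorem 2 is optimal within a factor $O(\sqrt{\log n})$.

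### 5.2 Impact of the Base Spectrum

**Corollary 2.** *Let $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$, and put $S(q)=\sum_{j\le\min\{q,n\}}\sigma_j^2$. With probability at least $1-Ke^{-m/K}$,*
$$\frac1K\,S\Big(\frac{m^2}{\ln m}\Big)\le\frac{c(CA)^2}{m}\le100\,S(m^2).$$

Although the batch has rank at most $m$, its error per query is governed by roughly the $m^2$ largest weights.

### 5.3 Impact of the Sensitivity Norm

The square-root threshold depends on $\mathcal L_1$ sensitivity. With Gaussian noise, the constraint in (1) becomes $\operatorname{col}(L)\le1$. The optimum for $I_n$ is still $n$, because $(BL)_{jj}=1$ forces row $j$ of $B$ to have norm at least 1. For the batch $C$, the choice $L=C/\operatorname{col}(C)$ has value $m\operatorname{col}(C)^2$, which is at most $9m^2$ with probability at least $1-e^{-m}$ by (G3). The corresponding gain is at least $n/(9m)$. Under $\mathcal L_2$ sensitivity, low rank therefore keeps helping until $m$ is of order $n$.

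## 6. Conclusion

For Gaussian combinations of arbitrary base queries, the benefit of tailoring an LRM decomposition to the batch ends by about $\sqrt{n\log n}$ queries. For smaller batches with $m\ge\ln n$, a fixed strategy combined with direct noise on a residual is optimal within a factor $O(\log m)$.

We have not settled whether these logarithmic factors are necessary. Our constants are large, so the theorems make no numerical prediction at the sizes tested in [18]. Theorem 1 is also only an existence statement. An efficient version would allow a strategy for any workload to be computed from a solution of (1) for its low-rank sketch.

## Appendix A. Proofs

### Lemma 1

*Proof.* (a) If $W=BL$, then $NW=(NB)L$. The decomposition $W=W\cdot I_n$ gives $c(W)\le\|W\|_F$. For $W\ne0$, let $\Delta\le\sqrt m\operatorname{col}(W)$ be its largest absolute column sum. The decomposition $W=(\Delta I_m)(W/\Delta)$ gives $c(W)\le\sqrt m\,\Delta\le m\operatorname{col}(W)$.

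(b) Assume that both matrices are nonzero. Let $W=BL$ and $W'=B'L'$, with $a=\|B\|_F$ and $b=\|B'\|_F$. For $0<p<1$, the matrix $[pL;(1-p)L']$ is a strategy. Its left factor for $W+W'$ consists of $B/p$ and $B'/(1-p)$ side by side. For $p=a^{2/3}/(a^{2/3}+b^{2/3})$, this factor has Frobenius norm $(a^{2/3}+b^{2/3})^{3/2}$. By concavity of $x^{2/3}$, this is at most $\sqrt2(a+b)$.

(c) By (a) and (b), every $B$ and every strategy $L$ satisfy $c(W)\le\sqrt2\,\big(\|B\|_F+\sqrt n\operatorname{col}(W-BL)\big)$. The claim follows. ∎

### Lemma 2

*Proof.* We construct $Z_0,\dots,Z_T$, starting from a constant $Z_0$. Given $Z_l$, put
$$X_l=\mathbb E[X\mid Z_l],\qquad R_l=\mathbb E[(X-X_l)L\mid Z_l].$$
Let $j$ be the first index of a longest column of $R_l$. This index is a function of $Z_l$. Using fresh randomness, let $\xi$ equal $\operatorname{sign}(L_{ij})e_i$ with probability $|L_{ij}|$ for each $i$, and let $\xi=0$ with the remaining probability. Set $Z_{l+1}=(Z_l,\xi)$. Each $\xi$ has at most $2T+1$ possible values.

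We have $\mathbb E[\xi\mid X,L,Z_l]=Le_j$, and $\xi$ is a function of $Z_{l+1}$. The tower property gives
$$R_le_j=\mathbb E[(X-X_l)\xi\mid Z_l]=\mathbb E[(X_{l+1}-X_l)\xi\mid Z_l].$$
Since $\|\xi\|\le1$, Jensen's inequality yields $\mathbb E\operatorname{col}(R_l)^2\le\mathbb E\|X_{l+1}-X_l\|_F^2$. The increments of the martingale $(X_l)$ are orthogonal, so
$$\sum_{l=0}^{T-1}\mathbb E\operatorname{col}(R_l)^2\le\mathbb E\|X_T\|_F^2 .$$
Take $Z'=Z_T$, and take $Z=Z_l$ for an $l$ with the smallest summand. ∎

### Lemma 3

*Proof.* Let $f$ be a 1-Lipschitz function of $G$. By (G1),
$$\mathbb E\big[(f-\mathbb Ef)^2\mid\mathcal E\big]\le\int_0^\infty\min\Big\{1,\frac2p\,e^{-my/2}\Big\}\,dy=\theta. \tag{2}$$
The case $p=1$ also shows that $\operatorname{Var}f\le\theta$.

(a) Let the $v$ columns of $V$ be orthonormal eigenvectors for the eigenvalues above 4. Let $\tau\ge4v$ be the sum of these eigenvalues. The function $f=\|GV\|_F$ is 1-Lipschitz, and $\mathbb Ef\le\sqrt v$. By (2),
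$$\sqrt\tau\le\mathbb E[f^2\mid\mathcal E]^{1/2}\le\sqrt v+\sqrt\theta\le\sqrt\tau/2+\sqrt\theta .$$
Hence $\tau\le4\theta$.

(b) Now let the $v$ columns of $V$ be orthonormal eigenvectors for the eigenvalues below $(1-\delta)^2$. Let $f$ be the Frobenius distance from $GV$ to the set of matrices of rank at most $h$. This function is 1-Lipschitz. Since $(I-\Pi)GV$ has rank at most $h$, we have $f\le\|\Pi GV\|_F$. By (2),
$$\mathbb Ef\le\mathbb E[f^2\mid\mathcal E]^{1/2}+\sqrt\theta\le(1-\delta)\sqrt v+\sqrt\theta .$$

The distance $f$ is attained by a truncated singular value decomposition, so $f\ge\|GV\|_F-\sqrt h\,\|GV\|$. The variance bound gives $\mathbb E\|GV\|_F\ge\sqrt v-\sqrt\theta$, and (G2) gives $\mathbb E\|GV\|\le1+\sqrt{v/m}$. As $\sqrt{h/m}\le\delta/2$,
$$\mathbb Ef\ge(1-\delta/2)\sqrt v-\sqrt\theta-\sqrt h .$$
Together the two bounds give $\delta\sqrt v/2\le2\sqrt\theta+\sqrt h$. Therefore $v\le(32\theta+8h)/\delta^2$. ∎

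### Theorem 1

*Proof.* We use a matrix form of the Cauchy–Schwarz inequality. If $F$ and $M$ are square-integrable random matrices with the same number of rows, and $Q=\mathbb E\,F^TF$, then
$$\mathbb E[F^TM]=Q^{1/2}Y\quad\text{for some } Y\text{ with}\quad Y^TY\preceq\mathbb E\,M^TM. \tag{3}$$
Indeed, $(x^T\mathbb E[F^TM]y)^2\le(x^TQx)\,\mathbb E\|My\|^2$ for all $x,y$. So the columns of $\mathbb E[F^TM]$ lie in the range of $Q$. Take $Y=(Q^{1/2})^+\mathbb E[F^TM]$ and apply the inequality with $x=(Q^{1/2})^+Yy$.

**Step 1: a decomposition of bounded size.** Let $T=\lfloor hm/(8\ln m)\rfloor$. The hypotheses give $m\ge128$, $T\ge hm/(16\ln m)$ and $2T+1\le m^2$. Write $W=[A_1;GA_2]$, and let $\mathcal E_0$ be the event $c(W)<\varphi$.

On $\mathcal E_0$, choose a decomposition of $W$ whose left factor has Frobenius norm at most $\varphi$. The choice can be made measurably. Enumerate all rational pairs $(B_i,L_i)$ with $L_i$ a strategy, and take the first that satisfies $\|B_i\|_F^{2/3}+\|W-B_iL_i\|_F^{2/3}<\varphi^{2/3}$. Then absorb the residual by the constructions in Lemma 1(a) and (b).

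Keep the $T$ longest columns of the left factor and the matching rows of the strategy, padding with zeros if necessary. Every discarded column has norm at most $\varphi/\sqrt T$. Since the columns of a strategy have absolute sum at most 1, we obtain a $T\times n$ strategy $L$ with
$$A_1=UL+E_1,\qquad GA_2=BL+E_2, \tag{4}$$
$$\|U\|_F^2+\|B\|_F^2\le\varphi^2,\qquad\operatorname{col}([E_1;E_2])\le\varphi/\sqrt T .$$

Let $\Pi$ project onto the span of the eigenvectors of $BB^T$ with eigenvalue at most $\varphi^2/h$. Then $\Pi$ has rank at least $m-h$, and $\|\Pi B\|^2\le\varphi^2/h$. Put
$$X=[U;\,G^T\Pi B].$$

**Step 2: conditional means of $X$ are small.** Let $\mathbb E_0$ denote expectation given $\mathcal E_0$. Let $Z$ be any random variable on $\mathcal E_0$ with at most $(2T+1)^T$ values. It may use additional independent randomness. For each value $z$ of positive probability, let $\mathbb E_z$ denote expectation given $\mathcal E_0\cap\{Z=z\}$. Let $Q_z$ and $\theta_z$ be the quantities of Lemma 3 for this event.

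The entropy of $Z$ given $\mathcal E_0$ is at most $T\ln(2T+1)\le2T\ln m$, and $\Pr(\mathcal E_0)\ge e^{-m}$. Therefore
$$\mathbb E_0\,\theta_Z\le\frac2m\,(2+m+2T\ln m)\le4+\frac h2\le h. \tag{5}$$

Apply (3) under $\mathbb E_z$, with $F=\Pi G$ and $M=\Pi B$. This gives
$$\mathbb E_zX=[\mathbb E_zU;\,Q_z^{1/2}Y_z],\qquad\|\mathbb E_zU\|_F^2+\|Y_z\|_F^2\le\varphi^2,\qquad\|Y_z\|^2\le\varphi^2/h. \tag{6}$$
Split the eigenvalues of $Q_z$ at 4. Lemma 3(a) gives $\|Q_z^{1/2}Y_z\|_F^2\le4\|Y_z\|_F^2+4\theta_z\|Y_z\|^2$. Thus $\|\mathbb E_zX\|_F^2\le4\varphi^2+4\theta_z\varphi^2/h$, and (5) yields
$$\mathbb E_0\big\|\mathbb E_0[X\mid Z]\big\|_F^2\le8\varphi^2. \tag{7}$$

**Step 3: choosing one event.** Apply Lemma 2 to $X$ and $L$ under the conditional law given $\mathcal E_0$. Use (7) for its variable $Z'$ and (5) for its variable $Z$. With $R_z=\mathbb E_z[XL]-\mathbb E_zX\,\mathbb E_zL$, we get
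$$\mathbb E_0\Big[\frac{T\operatorname{col}(R_Z)^2}{8\varphi^2}+\frac{\theta_Z}{h}\Big]\le2 .$$
Hence some value $z$ satisfies both $\operatorname{col}(R_z)\le4\varphi/\sqrt T$ and $\theta_z\le2h$. Fix this value.

**Step 4: the fixed decomposition.** Let $P$ project onto the eigenvectors of $Q_z$ with eigenvalue below $(1-\delta)^2$. By Lemma 3(b), its rank is at most $72h/\delta^2$. Let $N$ invert $Q_z$ on the range of $I-P$ and vanish on the range of $P$. Then
$$NQ_z=I-P,\qquad\|N\|\le4,\qquad\|NQ_z^{1/2}\|\le\frac1{1-\delta}\le2 .$$

Multiply the second identity in (4) by $G^T\Pi$, and apply $\mathbb E_z$ to both identities:
$$[A_1;Q_zA_2]=\mathbb E_zX\,\mathbb E_zL+R_z+\big[\mathbb E_zE_1;\ \mathbb E_z[G^T\Pi E_2]\big]. \tag{8}$$
Multiply (8) on the left by $\Lambda=\operatorname{diag}(I,N)$. The left side becomes $[A_1;(I-P)A_2]$. The matrix $L'=\mathbb E_zL$ is a strategy. By (6), $B'=\Lambda\,\mathbb E_zX$ has Frobenius norm at most $\varphi/(1-\delta)$.

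Let $E'$ be $\Lambda$ times the sum of the last two terms of (8). By (3), each column of the last term has the form $[e;Q_z^{1/2}y]$ with $\|e\|^2+\|y\|^2\le\varphi^2/T$. Therefore
$$\operatorname{col}(E')\le4\cdot\frac{4\varphi}{\sqrt T}+\frac{2\varphi}{\sqrt T}=\frac{18\varphi}{\sqrt T}\le72\,\varphi\sqrt{\frac{\ln m}{hm}} .$$
∎

### Theorem 2

*Proof.* The case $A=0$ is trivial. Otherwise $c(A)\ge\operatorname{col}(A)>0$, and we scale $A$ so that $c(A)=1$. Fix $A=B_0L_0$ with a strategy $L_0$ and $\|B_0\|_F\le1+\eta/3$.

**Upper bound.** By (G3), $\|CB_0\|_F\le(1+\eta/3)^2\sqrt m\le(1+\eta)\sqrt m$, except with probability $e^{-\eta^2m/18}$. The strategy $L_0$ does not depend on $C$.

**Parameters.** For the lower bound, set
$$\delta=\frac\eta4,\qquad\alpha=\Big(\frac\eta{16}\Big)^{3/2},\qquad k=\lfloor\alpha^2m\rfloor,\qquad h=\Big\lfloor\frac{\alpha^2\delta^2k}{72}\Big\rfloor,\qquad m'=m-k .$$
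For large $K$ we have $k=\Theta(\eta^3m)$, $h=\Theta(\eta^8m)$, $m'\ge m/2$ and $8\le h\le\delta^2m'/4$. We also claim that
$$72\sqrt{\frac{n\ln m}{hm'}}\le\alpha. \tag{9}$$
For (9) it suffices that $m^2/\ln m$ exceeds a fixed multiple of $n\eta^{-11}$. Put $x=K\eta^{-8}$ and $m_0=x\sqrt{n\ln(2n)}$. Then $\ln m_0\le\ln x+\ln(2n)\le4\sqrt x\ln(2n)$. By monotonicity,
$$\frac{m^2}{\ln m}\ge\frac{m_0^2}{\ln m_0}\ge\frac14K^{3/2}n\eta^{-12},$$
which proves (9) for large $K$.

**Separating the leading directions.** Padding $A$ with zero rows, or multiplying it on the left by an orthogonal matrix, changes neither $c(A)$ nor the law of $CA$. We may thus assume that $s>k$ and that the first $k$ coordinate vectors are the leading left singular vectors of $B_0$. Write $A=[A_1;A_2]$ and $B_0=[B_1;B_2]$, where the upper blocks have $k$ rows. Then
$$A_2=B_2L_0,\qquad\|B_2\|_F\le2,\qquad\|B_2\|\le2/\sqrt k .$$

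Let $C_1$ consist of the first $k$ columns of $C$, and let $C_2$ consist of the others. Choose an orthogonal $O$, depending only on $C_1$, such that $OC_1=[H;0]$ with $H$ of size $k\times k$. Write $OC_2=[C_3;C_4]$, where $C_3$ has $k$ rows. Then $C_1,C_3,C_4$ are independent standard Gaussian matrices. By (G1)–(G3), except with probability $2e^{-k/2}$,
$$\sigma_{\min}(H)\ge\sqrt m-2\sqrt k\ge(1-2\alpha)\sqrt m,\qquad\|C_3B_2\|_F\le4\sqrt k .$$

Fix $C_1$ and $C_3$ with these properties. Then $\|H^{-1}C_3B_2\|_F\le4\alpha/(1-2\alpha)\le5\alpha$. Define the fixed matrix $\tilde A_1=A_1+H^{-1}C_3A_2$ and the random matrix $G=C_4/\sqrt{m'}$. We have
$$[\tilde A_1;GA_2]=\operatorname{diag}\big(H^{-1},I/\sqrt{m'}\big)\,OCA .$$
Since $\sqrt{m'}\ge(1-2\alpha)\sqrt m$, Lemma 1(a) gives
$$c([\tilde A_1;GA_2])\le\frac{c(CA)}{(1-2\alpha)\sqrt m}. \tag{10}$$

**Applying the transfer.** Suppose that $c(CA)<(1-\eta)\sqrt m$ with probability at least $e^{-m'}$ over $C_4$. By (10), Theorem 1 applies to $\tilde A_1$ and $A_2$, with $m'$ rows and $\varphi=(1-\eta)/(1-2\alpha)\le1$. Rearranging its conclusion gives
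$$A=B'L'+E'+[-H^{-1}C_3B_2;\ PB_2]\,L_0 .$$

We bound the costs of the three terms.

- Since $2\alpha\le\eta/4$, we have $\|B'\|_F\le\varphi/(1-\delta)\le1-\eta/2$.
- By Lemma 1(a) and (9), $c(E')\le\sqrt n\operatorname{col}(E')\le\alpha$.
- We have $\|PB_2\|_F\le\sqrt{72h/\delta^2}\cdot2/\sqrt k\le2\alpha$, so the last term has cost at most $7\alpha$.

Lemma 1(b) now yields
$$1=c(A)^{2/3}\le(1-\eta/2)^{2/3}+\alpha^{2/3}+(7\alpha)^{2/3}\le1-\frac\eta3+\frac{5\eta}{16}<1,$$
a contradiction. The total failure probability is therefore at most
$$e^{-\eta^2m/18}+2e^{-k/2}+e^{-m'}\le4e^{-\eta^3m/K}$$
for large $K$. ∎

### Theorem 3

*Proof.* Assume $A\ne0$, so that every $\kappa_t(A)$ is positive. Let $G=C/\sqrt m$. For a fixed matrix $B$ and a fixed matrix $E$ with $n$ columns, (G3) gives
$$\|GB\|_F\le2\|B\|_F,\qquad\operatorname{col}(GE)\le3\operatorname{col}(E). \tag{11}$$
The first inequality fails with probability at most $e^{-m/2}$. The second fails with probability at most $ne^{-2m}\le e^{-m}$.

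**Upper bound.** Fix $A=BL+E$ with $\|B\|_F+m\operatorname{col}(E)\le1.1\,\kappa_m(A)$. When (11) holds, Lemma 1 gives
$$c(GA)\le\sqrt2\,\big(2\|B\|_F+3m\operatorname{col}(E)\big)\le5\,\kappa_m(A).$$

**Lower bound.** By enlarging $K$, we may assume $m\ge8\cdot4608$, since the probability claim is otherwise vacuous. Let $t=m/\sqrt{\ln m}$ and $\varphi=\kappa_t(A)/50000$. Suppose that
$$\Pr\big(c(GA)<\varphi\big)>3e^{-m/32}.$$

Apply Theorem 1 with $A_1$ empty, $A_2=A$, $\delta=1/2$ and $h=\lfloor m/4608\rfloor\ge m/96^2$. We obtain a projection $P$ of rank at most $288h\le m/16$ such that
$$(I-P)A=B'L'+E',\qquad\|B'\|_F\le2\varphi,\qquad\operatorname{col}(E')\le6912\,\varphi/t .$$
All these matrices are fixed, so we can now draw $G$ afresh.

Let the columns of $V$ be an orthonormal basis of the range of $P$. By (G1) and (G2), $\sigma_{\min}(GV)\ge1/2$ except with probability $e^{-m/32}$. Some realization of $G$ therefore satisfies this bound, satisfies (11) for $B'$ and $E'$, and has $c(GA)<\varphi$.

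For this $G$, put $J=V(GV)^+$, or $J=0$ if $P=0$. Then $\|J\|\le2$ and $JGP=P$. Hence $PA=JGA-JG(I-P)A$, and
$$A=J(GA)+(I-JG)B'L'+(I-JG)E'.$$
The first two terms have costs at most $2\varphi$ and $10\varphi$. By Lemma 1(b), their sum has cost at most $17\varphi$. The columns of the third term have norm at most $7\operatorname{col}(E')$. It follows that
$$\kappa_t(A)\le17\varphi+7\cdot6912\,\varphi<50000\,\varphi=\kappa_t(A),$$
a contradiction. So $c(GA)\ge\kappa_t(A)/50000$ with probability at least $1-3e^{-m/32}$. ∎

### Corollary 1

*Proof.* By Theorem 3 and Lemma 1(c),
$$\frac{c(CA)^2}{m}\ge\frac{c(A)^2}{2K^2}\min\Big\{1,\frac{m^2}{n\ln m}\Big\},$$
which is the first claim.

For the second, note that $W=BL$ with a strategy $L$ implies $|W_{jj}|\le\max_i|B_{ji}|$. Together with Lemma 1(a), this shows
$$c(W)=\|W\|_F\quad\text{whenever }W\text{ vanishes off its main diagonal}. \tag{12}$$
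In particular, $c(I_n)^2=n$. By Lemma 1(a) and the second inequality in (11), $c(C)\le m\operatorname{col}(C)\le3m^{3/2}$ with probability at least $1-e^{-m}$. Hence $\Gamma(C,I_n)\ge n/(9m^2)$. ∎

### Corollary 2

*Proof.* For the upper bound, decompose the first $\min\{m^2,n\}$ diagonal entries exactly and leave the others in the residual. Each remaining entry is at most $\sqrt{S(m^2)}/m$. Therefore $\kappa_m(A)\le2\sqrt{S(m^2)}$.

For the lower bound, let $t=m/\sqrt{\ln m}$, and let $A'$ consist of the first $\min\{\lfloor t^2\rfloor,n\}$ columns of $A$. Deleting columns cannot increase the relaxed cost. Since $A'$ has at most $t^2$ columns, Lemma 1(c) and (12) give
$$\kappa_t(A)\ge\kappa_t(A')\ge\frac{c(A')}{\sqrt2}=\sqrt{\frac{S(t^2)}2}.$$
Substituting both estimates into Theorem 3 completes the proof. ∎
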